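# A Sharp Sample Threshold for Matrix–Vector Methods in Overcomplete Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anandkumar, Ge and Janzamin showed that tensor power iteration, started at a data sample, finds a mean of a mixture with $k=o(d^{1.5})$ random components in $d$ dimensions once the signal-to-noise ratio $\rho$ is somewhat above $\sqrt k/d$. We determine how far this can be improved by any algorithm that reaches the data through few adaptive matrix–vector products. For $k\gg d$ and $\sqrt k/d\ll\rho\ll d^{-1/4}$, there is a sharp threshold at $n=k^2/(2\rho^8d^2)$ samples. Below it, $d^c$ products and unlimited computation cannot improve the correlation of a raw sample by more than a factor $\sqrt2$. Just above it, a corrected power iteration recovers a mean in $\log_2\log d+O(1)$ rounds, and this number is optimal. When $\rho$ drops below $\sqrt k/d$, the threshold jumps by a factor of about $d^3/k^2$, even if the exact third moment can be queried. This is the first of an infinite sequence of jumps, and we find the threshold, with its constant, between every two of them. The lower bounds use no hardness assumption.

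## 1 Introduction

A spherical Gaussian mixture with random means generates samples
$$z_i=a_{h_i}+\eta_i\in\mathbb R^d,\qquad i\in[n]. \tag{1}$$
The means $a_1,\dots,a_k\sim\mathcal N(0,I/d)$, the uniform labels $h_i\in[k]$ and the noise vectors $\eta_i\sim\mathcal N(0,\sigma^2I)$ are all independent. The signal-to-noise ratio (SNR) is $\rho=1/(\sigma\sqrt d)$. When $\rho$ is small, a normalized sample has correlation about $\rho$ with its mean. The mixture is *overcomplete* when $k>d$.

Tensor power iteration on the empirical third moment repeats the update
$$x\leftarrow\sum_i\big(\langle z_i,x\rangle^2-\sigma^2\big)z_i-2\sigma^2\sum_i\langle z_i,x\rangle\,x, \tag{2}$$
followed by normalization. Anandkumar, Ge and Janzamin (2014), henceforth AGJ, proposed starting it at a sample. With exact moments, they proved that $O(\log\log d)$ updates bring it near a mean, provided that $k=o(d^{1.5})$ and $\rho\ge d^{\beta}\sqrt k/d$ for some $\beta>0$. Pairwise distances reveal the clusters only for $\rho\gg d^{-1/4}$, so the guarantee matters most below that level.

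This leaves open whether the SNR $\sqrt k/d$, the $\log\log d$ iterations and the sample size are limits of the analysis, of update (2), or of iterative methods in general. The update touches the data only through two matrix–vector products. We therefore compare it with every algorithm that has the same access. Let $Z\in\mathbb R^{n\times d}$ have rows $z_i/\sigma$.

**Definition 1.** A *$Q$-round algorithm* repeats the following $Q$ times. It chooses $w\in\mathbb R^n$ and receives $Z^\top w$. It then chooses a unit vector $x\in\mathbb R^d$ and receives $Zx$. Its output $\hat x$ is its last $x$. Each choice is an arbitrary measurable, possibly randomized, function of the earlier answers and of $n,k,d,\rho$.

Any algorithm that uses $Q-1$ products, in any order, has this form. Examples include reading individual samples, power iterations of every order, Krylov methods, approximate message passing (AMP), and Lloyd's algorithm with few centers.

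### 1.1 Summary of results

Put $\Delta=\rho\sqrt d$ and $\lambda=\rho^4d$. We assume that, for a fixed integer $\ell\ge2$ and a fixed $\kappa>0$,
$$\lambda\le d^{-\kappa},\qquad d^{\kappa}\Delta^{2(\ell-2)}\le \frac kd\le d^{-\kappa}\Delta^{2(\ell-1)}. \tag{3}$$
Apart from the boundaries between consecutive values of $\ell$, this covers all power-law scalings with $k\gg d$ and $d^{-1/2}\ll\rho\ll d^{-1/4}$. Define
$$\tau_\ell=\frac{(\ell-1)^{\ell-1}}{\ell^\ell},\qquad n^*=\tau_\ell\,\ell!\,\frac{k^2}{\lambda^\ell}.$$

**Theorem 1 (Sharp threshold).** Assume (3), and let $n=\lfloor\alpha n^*\rfloor$ for a fixed $\alpha>0$. There is $c=c(\ell,\kappa)>0$ for which the following hold.

1. If $\alpha<1$, every algorithm with at most $d^c$ rounds satisfies, w.h.p.,
$$\max_j|\langle\hat x,a_j\rangle|\le\sqrt{\ell/(\ell-1)}\;\rho .$$
2. If $\alpha>1$, there is a constant $C$ such that an algorithm with at most $\log_\ell\log d+C$ rounds achieves $\|\hat x-a_{h_1}\|=o(1)$ w.h.p. Every algorithm with at most $\log_\ell\log d-C$ rounds has $\max_j|\langle\hat x,a_j\rangle|=o(1)$ w.h.p.

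For $\rho\ll d^{-1/4}$, the first two cases are as follows.

| $\ell$ | SNR | Threshold $n^*$ |
|---|---|---|
| 2 | $\rho\gg\sqrt k/d$ | $\frac12\,k^2/(\rho^4d)^2$ |
| 3 | $k^{1/4}/d^{3/4}\ll\rho\ll\sqrt k/d$ | $\frac89\,k^2/(\rho^4d)^3$ |

The first row is the regime of AGJ, and it is nonempty exactly when $k\ll d^{1.5}$. There, a third-order iteration started at a sample is optimal in both samples and rounds. Their SNR condition marks a transition for the whole class of algorithms: crossing it multiplies the required sample size by about $d^3/k^2$.

The lower bound does not cover all polynomial-time algorithms, and we do not optimize $c$. Some limit on the rounds is needed, since $d$ rounds reveal all of $Z$.

The proof starts from Gaussian conditioning, as the analysis of AGJ does. The new difficulty is that a query may be any function of the past, so the posterior of the labels is not a product measure. We show that within any small set of clusters it can be replaced by one, at the cost of a factor 2 in probabilities. Polynomial interpolation across clusters then shows that moments of order at most $\ell$ carry no usable signal.

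### 1.2 Related work

**Overcomplete tensor decomposition:** Random third-order tensors can be decomposed in polynomial time up to rank about $d^{1.5}$ (Ma, Shi and Steurer, 2016). Wein (2023) proves a matching low-degree lower bound in a closely related model. Wu and Zhou (2023) use Gaussian conditioning to show that randomly started power iteration on even-order tensors needs polynomially many steps. These results take a tensor as input, and the last concerns one particular iteration.

**Learning Gaussian mixtures:** Lesieur et al. (2016) study AMP for fixed $k$. Even, Giraud and Verzelen (2024) give information-theoretic and low-degree bounds for clustering. Carpentier and Verzelen (2026a) treat symmetric orthogonal means; at $k=d$ their low-degree threshold has the same order as our formula for $\ell=2$. The closest work in our parameter range is Carpentier and Verzelen (2026b), who determine the low-degree sample complexity for $k>d$ and ask whether simple local algorithms attain it. Our class is different from theirs. It allows arbitrary nonpolynomial processing but limits access to the data. Corollary 3 separates it from the polynomial-time algorithm of Liu and Li (2022).

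**Matrix–vector and first-order lower bounds:** Query lower bounds are known for PCA (Simchowitz, El Alaoui and Recht, 2018) and for regression (Braverman et al., 2020). Celentano, Montanari and Wu (2020) and Montanari and Wu (2022) show that a state evolution bounds all first-order methods, for fixed rank, proportional dimensions and boundedly many iterations. Theorem 2 is a statement of this kind for rank above the dimension, arbitrary queries and polynomially many rounds.

Several of our ingredients are borrowed. Gaussian conditioning is due to Bolthausen (2014) and Bayati and Montanari (2011). A fixed-point criterion for AMP with side information appears for tensor PCA in Montanari and Richard (2014). Our algorithm combines the sample initialization of AGJ, the Hermite form of power iteration (see Damian et al., 2024), and the leave-out principle of message passing.

### 1.3 Notation and preliminaries

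Let $B\in\mathbb R^{k\times d}$ have rows $b_j=\sqrt d\,a_j$, and let $H\in\{0,1\}^{n\times k}$ encode the labels $h$. Then
$$Z=\rho HB+G,\qquad M=\begin{pmatrix}G\\B\end{pmatrix}\in\mathbb R^{(n+k)\times d},$$
where $M$ has i.i.d. standard Gaussian entries.

Cluster $j$ is $C_j=\{i:h_i=j\}$, and $C_J=\bigcup_{j\in J}C_j$. The vector $v_S$ equals $v$ on $S$ and zero elsewhere. We write $P_X$ and $P_X^\perp$ for the projections onto the span of $X$ and its complement. The Hermite polynomials are defined by $e^{uy-u^2/2}=\sum_s u^s\mathrm{He}_s(y)/s!$ and act entrywise on vectors.

A probability is *negligible* if it is $d^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible, and w.h.p. if its probability tends to one. The notation $\tilde O$ hides powers of $\log d$.

Condition (3) implies $\Delta\ge d^\kappa$, $\kappa<1/4$ and $d^{1+\kappa}\le k\le d^{\ell}$. It follows that
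$$\sqrt\lambda,\quad \frac1\Delta,\quad \sqrt{\frac dk},\quad \Delta^{\ell-2}\sqrt{\frac dk},\quad \frac{\Delta^2}{\sqrt k},\quad k^{-1/4}\quad\text{are all at most } d^{-\kappa/2}. \tag{4}$$

## 2 Learning mixtures through matrix–vector products

In Theorems 2 and 3 and their proofs, we assume (3) and set $n=\lfloor\tau\,\ell!\,k^2/\lambda^\ell\rfloor$ for a fixed $\tau>0$. In particular, $k^2\le n\le d^{O(1)}$ for large $d$.

### 2.1 Limits on every algorithm

**Theorem 2 (A recursion that bounds all algorithms).** There is $c=c(\ell,\kappa)\in(0,1/4)$ with the following property. Fix $\epsilon>0$ and an integer $q\ge1$, and define
$$r_0=0,\qquad r_t=(1+\epsilon)\big(q+\tau r_{t-1}^\ell\big).$$
If $d$ is large, $Q\le d^c$ and $r_Q\le d^c$, then every $Q$-round algorithm satisfies
$$\mathbb P\Big(\max_j\langle\hat x,a_j\rangle^2>r_Q\,\rho^2\Big)\le d^{-c}k^{-(q-1)/2}.$$

### 2.2 A corrected power iteration

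Since $\tau_\ell=\max_{s>0}(s-1)/s^\ell$, the map $s\mapsto1+\tau s^\ell$ has no positive fixed point when $\tau>\tau_\ell$. For such $\tau$, choose constants in the following order.

- Take $\varphi\in(1/2,1)$ with $\varphi^{\ell+1}\tau>\tau_\ell$, and put $\gamma=(1-\varphi)/2$.
- Take $s_*$ sufficiently large in terms of $\gamma$ and $\tau$.
- Take $T$ such that $T$ iterations of $s\mapsto\varphi(1+\varphi\tau s^\ell)$, started at $\varphi$, exceed $s_*$.
- Take $N$ such that $\varphi_t:=(1-\gamma)(N-T+t)/N\ge\varphi$ for $0\le t\le T$.

**Algorithm 1.** Reserve a fraction $\gamma$ of the coordinates and of the samples $2,\dots,n$. Split the remaining coordinates into $N$ equal batches, and do the same with the remaining samples.

*Phase 1.* Put $s_0=\varphi_0$ and $s_t=\varphi_t(1+\varphi_t\tau s_{t-1}^\ell)$. For a set $S$ of sample batches and a set $S'$ of coordinate batches, both of size $N-T+t$, define a unit vector $x_t(S,S')$ recursively. The vector $x_0(S,S')$ is the normalized restriction of $z_1$ to the coordinates in $S'$. For $t\ge1$,
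$$x_t(S,S')\propto\sum_{D\in S'}(Z^\top w^D)_D,\qquad w^D=e_1+\frac{(s_{t-1}\lambda)^{\ell/2}}{\ell!\,k}\sum_{I\in S}\mathrm{He}_\ell\big(Zx_{t-1}(S\setminus\{I\},S'\setminus\{D\})\big)_I.$$
Let $x$ be $x_T$ computed from all the batches.

*Phase 2.* For $u=1,2,\dots$, take unused reserved sets $I\subset[n]$ and $D\subset[d]$, each of relative size $\gamma2^{-u-1}$. Replace $x$ by the normalization of $\big(Z^\top\mathrm{He}_\ell(Zx)_I\big)_D$, and put $s_{T+u}=\gamma^24^{-u-1}\tau s_{T+u-1}^\ell$. Stop once $s_{T+u}\lambda\ge\log^2d$.

*Output.* Return the normalized sum of the unused samples that have $(Zx)_i\ge\frac14\log d$.

**Theorem 3 (Recovery).** If $\tau>\tau_\ell$, Algorithm 1 uses at most $\log_\ell\log d+O(1)$ rounds, and w.o.p. $\|\hat x-a_{h_1}\|=o(1)$.

**Proof of Theorem 1:** Here $\tau=\alpha\tau_\ell$. Apply Theorem 2 with $q=1$. The number $r=\ell/(\ell-1)$ solves $r=1+\tau_\ell r^\ell$. If $\alpha<1$ and $\epsilon$ is small, it follows that $r_t\le r$ for all $t$. This proves part 1.

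For any $\alpha$, we have $\log r_t=O(\ell^t)$. Hence $r_Q\le d^c$ when $Q\le\log_\ell\log d-C$, and then $r_Q\rho^2=o(1)$. Theorem 3 completes part 2. ∎

### 2.3 Consequences for tensor methods

**Multiview mixtures:** Suppose there are three views $Z_m=\rho HB+G_m$ with independent Gaussian noise. An orthogonal change of variables turns them into one matrix with SNR $\sqrt3\rho$ and two matrices of pure noise, which an algorithm can simulate. All our results therefore hold for the multiview model with $\rho$ replaced by $\sqrt3\rho$.

**Corollary 1 (Restarts save at most a constant factor).** Assume (3). For every $A$ there are $\alpha>0$ and $C$ such that the following holds for $n\le\alpha n^*$. If $d^A$ algorithms of at most $d^c$ rounds run separately on the same data, then w.h.p. every output has correlation at most $C\rho$ with every mean.

**Proof:** Choose $q\geq 2A+1$ and $\alpha=q^{1-\ell}/2$. An algorithm can ignore samples, so we may take $n=\lfloor\alpha n^*\rfloor$. The argument for Theorem 1, applied to $r_t/q$, gives $r_t\le2q$. Now use Theorem 2 and a union bound. ∎

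This covers the algorithm of AGJ, since each of its outputs is an iterate of one of $n$ separate runs.

It also bears on their Theorem 4, whose restricted isometry assumption we read as applying to normalized noise. The sample inequality displayed there holds at $k=d^{1.2}$, $\rho=d^{-0.35}$ and $n=d^3$. Here $n^*\asymp d^{3.2}$, so that inequality cannot suffice. The cause appears to be a normalization: their perturbation bound is derived for unit weights, while the mixture weights are $1/k$. With this factor restored, their condition requires $n\gg d^2/\rho^6$, which exceeds $n^*$ by a factor of at least $\sqrt d$ when $\ell=2$.

**Corollary 2 (Exact moments do not help).** Part 1 of Theorem 1 remains true, with a smaller $c$, if the algorithm may also make $d^c$ queries $T_s(I,v_1,\dots,v_{s-1})$ to the exact tensors $T_s=\sum_ja_j^{\otimes s}$, $s\le\ell$.

Below SNR $\sqrt k/d$ we have $\ell\ge3$, so this includes the exact third moment. The proof is in Section 3.1.

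**Corollary 3 (Small separation).** Let $k=d^b$ for a fixed $b>1$, and let $\Delta=d^{o(1)}$ and $n=d^{O(1)}$. Every algorithm with $d^{o(1)}$ rounds has $\max_j|\langle\hat x,a_j\rangle|=o(1)$ w.h.p.

**Proof:** Take $\ell$ large, $\kappa=(b-1)/(2\ell-3)$ and $\Delta'=d^\kappa$. Then (3) holds for $\Delta'$, and the corresponding threshold is at least $d^{\ell/2}\ge2n$. An algorithm for $\Delta'$ can simulate one for $\Delta$ by adding Gaussian noise and rescaling. Apply Theorem 1. ∎

In contrast, with unrestricted access to the data, polynomial time and polynomially many samples suffice at polylogarithmic separation (Liu and Li, 2022).

## 3 Proof Outline

This section sets up the proof of Theorem 2 and states its lemmas. Appendix A carries out the induction, Appendix B proves the lemmas, and Appendix C proves Theorem 3.

**Notations:** Put $L=d^c$, so that $Q,r_Q\le L$. We write $O^*(x)$ for a quantity bounded in absolute value by $L^Cx$ for large $d$, where $C$ depends only on $\ell$. Only finitely many exponents $C$ occur. We choose $c$ last, so small that every $O^*(d^{-\kappa/2})$ term below is at most $L^{-5}$. All estimates are uniform over rounds and algorithms.

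### 3.1 An enlarged transcript

We may assume that the algorithm is deterministic. We may also assume that its queries form matrices $W_t=[w_1|\cdots|w_t]$ and $X_t=[x_1|\cdots|x_t]$ with orthonormal columns. To arrange this, apply Gram–Schmidt and replace each redundant query by a new direction. The original output lies in the span of $X_Q$.

Put $\beta_j^{(t)}=X_t^\top b_j$, and let
$$\mathcal F_t=\Big\{\big(F(\beta_j^{(t-1)})\big)_{j\in[k]}:\ F\text{ a polynomial of degree less than }\ell\Big\}\subset\mathbb R^k.$$
We give the algorithm extra information, all of which it may use. Round $t$ now has five steps.

1. The algorithm submits $w_t$. The *load* of sample $i$ becomes $\omega_i=\sum_{s\le t}w_{s,i}^2$. The sample is *heavy* if $\omega_i>L^2/\sqrt k$, *light* if $\omega_i\le1/(kL^8)$, and *medium* otherwise.
2. The labels of the newly heavy samples are disclosed, one at a time in index order.
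3. The algorithm receives $Z^\top w_t$, and $B^\top f$ for all $f\in\mathcal F_t$.
4. It submits $x_t$ and receives $Bx_t$.
5. It receives $y_t=\rho HBx_t+g_t$. Here $g_t=P_{W_t}^\perp Gx_t+P_{W_t}g_t'$, and $g_t'$ is a new standard Gaussian vector.

The original answer can be recovered as $Zx_t=P^\perp_{W_t}y_t+W_t(Z^\top W_t)^\top x_t$. A query in Corollary 2 is answered in step 3 once $v_1,\dots,v_{s-1}$ have been submitted, so it costs at most $\ell$ rounds. We prove Theorem 2 for the enlarged transcript, and this also proves Corollary 2.

Let $y_i^{(t)},g_i^{(t)}\in\mathbb R^t$ collect the $i$-th entries of $y_1,\dots,y_t$ and of $g_1,\dots,g_t$. Thus $y_i^{(t)}=\rho\beta^{(t)}_{h_i}+g_i^{(t)}$. The loads sum to $t\le L$.

### 3.2 Conditional distributions

Define the nested spaces $\mathcal U_t$ and the *leverage* of cluster $j$ by
$$\mathcal U_t=\{(w,\rho H^\top w+f):w\in\operatorname{span}W_t,\ f\in\mathcal F_t\}\subset\mathbb R^{n+k},\qquad \Lambda_j^{(t)}=\|P_{\mathcal U_t}e_{n+j}\|.$$
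We have $\dim\mathcal U_t\le t+t^{\ell-1}\le L^\ell$. The first lemma says that leverage is the only source of correlation with a mean.

**Lemma 4 (Gaussian conditioning).** The vectors $g_t$ are i.i.d. standard Gaussian and independent of $h$. There are i.i.d. $\xi_1,\dots,\xi_k\sim\mathcal N(0,I_Q)$ such that w.o.p., for all $t$ and $j$,
$$\|\beta_j^{(t)}-\xi_j^{(t)}\|\le(1+o(1))\sqrt d\,\Lambda_j^{(t)},\qquad \|P_{\mathcal U_t}MP_{X_t}^\perp\|_F^2\le2dL^\ell.$$
Here $\xi_j^{(t)}$ consists of the first $t$ entries of $\xi_j$.

Fix $\lfloor k/K\rfloor$ disjoint *blocks* in $[k]$, each of size $K=\lceil L^{3\ell}\rceil$. Let $\mathcal J$ consist of all pairs in $[k]$ and all sets formed by a block and one further index. In round $t$, for $J\in\mathcal J$ and $j\in J$, put
$$p_{ij}=\exp\Big(\rho\langle y_i^{(t-1)},\beta_j^{(t-1)}\rangle-\tfrac12\rho^2\|\beta_j^{(t-1)}\|^2\Big),\qquad \pi^J_{ij}=\frac{p_{ij}}{\sum_{j'\in J}p_{ij'}}.$$
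Let $\mathcal I_J=(C_j)_{j\notin J}$, which also determines $C_J$. Let $\mathcal E_{J,t}$ be the event that, in every round before $t$, the non-heavy samples of $C_J$ have total load at most $|J|L^{12}/\sqrt k$. This event is determined by $\mathcal I_J$ and the transcript.

**Lemma 5 (Decoupling a few clusters).** For each $J\in\mathcal J$ there is a law $\mathbb P_J$ on labels and transcripts with two properties.

(a) Under $\mathbb P_J$, condition on $\mathcal I_J$ and on the transcript at any moment of round $t$ before step 3. Then the undisclosed labels in $C_J$ are independent, and $h_i=j$ has probability $\pi^J_{ij}$.

(b) If $\mathcal B\subset\mathcal E_{J,t}$ is determined by $h$ and the transcript before step 3 of round $t$, then
$$\mathbb P(\mathcal B)\le2\mathbb P_J(\mathcal B)+d^{-\omega(1)},\qquad \mathbb P_J(\mathcal B)\le2\mathbb P(\mathcal B)+d^{-\omega(1)}.$$

### 3.3 Form of the queries

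Call round $t$ *calm* if $|p_{ij}-1|\le L^{-5}$ for all $i,j$, in that round and in all earlier ones. Calmness can be read from the transcript at the start of the round.

**Lemma 6 (Queries spread evenly).** W.o.p., the following hold in every calm round $t$, for every $j$ and every $w\in\operatorname{span}W_t$ with $\|w\|\le1$. Let $w'$ be the restriction of $w$ to the light samples.

(a) The cluster $C_j$ contains at most $3L^9$ medium samples.

(b) $\|w'_{C_j}\|^2\le(\|w'\|^2+6L^{-2})/k$.

(c) If $j\in J\in\mathcal J$, then $\sum_{i\in C_j}w_i'=\sum_{i\in C_J}\pi^J_{ij}w_i'+O^*(k^{-1/2})$.

**Lemma 7 (Few heavy samples).** The probability that some cluster contains more than $q$ heavy samples in some calm round is at most $(8/L)^{q+1}k^{-(q-1)/2}+d^{-\omega(1)}$.

**Lemma 8 (Interpolation).** W.o.p., for every round $t$ and every $j$, there are a block $J_0\not\ni j$ and numbers $(c_m)_{m\in J_0}$ such that
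$$f_j=\sum_{m\in J_0}c_mf_m\quad\text{for all }f\in\mathcal F_t,\qquad \sum_m|c_m|=O^*\big((1+\|\beta_j^{(t-1)}\|)^{\ell-1}\big).$$
Moreover, each $m\in J_0$ has $\Lambda_m^{(t)}=O^*(k^{-1/2})$, $\ \sum_{i\in C_m}\omega_i=O^*(1/k)$ and $\|\beta_m^{(t-1)}\|=O^*(1)$.

### 3.4 Analysis of the rounds

**Induction hypothesis:** After round $t$,
$$\|\beta_j^{(t)}\|^2\le r_t\Delta^2\quad\text{for all }j. \tag{5}$$
Since $|\langle\hat x,a_j\rangle|\le\|\beta_j^{(Q)}\|/\sqrt d$, the case $t=Q$ is Theorem 2.

The two terms of the recursion have separate sources. The heavy samples of a cluster contribute $q$. On the light samples, interpolation cancels all terms of $p_{ij}$ of degree less than $\ell$, and the term of degree $\ell$ contributes $\tau r_{t-1}^\ell$.

## 4 Conclusion

For algorithms with few matrix–vector products, finding one mean of a random overcomplete mixture has a sharp sample threshold. A power iteration of order $\ell+1$ started at a sample attains it with the fewest possible rounds, up to an additive constant. The SNR $\sqrt k/d$ of AGJ is the first point at which this threshold jumps. The behavior at the jumps remains open, as does the tradeoff between samples and rounds for $d^c<Q<d$.

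# Appendix

## A Analysis of Induction Argument

We first record some bounds that hold w.o.p. All $\|g_i^{(Q)}\|$ and $\|\xi_j\|$ are at most $L$. Also, for every $j$ and every unit vector $e\in\mathbb R^Q$,
$$|C_j|\le\frac{2n}k,\qquad \sum_{i\in C_j}\mathrm{He}_\ell(\langle g_i^{(Q)},e\rangle)^2\le(1+o(1))\,\ell!\,\frac nk. \tag{6}$$
To see (6), expand the summand into $O^*(1)$ monomials in $g_i^{(Q)}$ with bounded coefficients. For each monomial, the sum over $C_j$ is a sum of $n$ i.i.d. terms by Lemma 4. Rosenthal's inequality, at an arbitrarily large fixed order, puts it within $L\sqrt{n/k}$ of its mean w.o.p. Finally, $n/k\ge k$.

We work on the event where these bounds and the conclusions of Lemmas 4, 6 and 8 hold, and where the event of Lemma 7 does not occur. For large $d$, its complement has probability at most $L^{-1}k^{-(q-1)/2}$. The rest of the argument is deterministic.

### A.1 Basis of induction

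For $t=0$, the vectors in (5) are empty.

### A.2 Inductive step

Assume (5) up to round $t-1$. We drop the superscript $(t-1)$ and write $r=r_{t-1}\le L$. Since $\rho\Delta=\sqrt\lambda$, we have $\rho\|\beta_j\|\le\sqrt{r\lambda}$ and $\|y_i\|=O^*(1)$. Thus $p_{ij}=1+O^*(\sqrt\lambda)$, and the same is true in earlier rounds. By (4), round $t$ is calm.

Fix $j$. Take $J_0$ and $(c_m)$ from Lemma 8, so that $\sum_m|c_m|=O^*(\Delta^{\ell-1})$, and put $J=J_0\cup\{j\}$.

**Claim 1.** The numbers $\chi_i=\pi^J_{ij}-\sum_{m\in J_0}c_m\pi^J_{im}$ satisfy
$$\sqrt{|J|/k}\;\|\chi_{C_J}\|\le(1+o(1))\sqrt{\tau r^\ell}+o(1).$$

**Proof:** For $t=1$, all $p_{im}$ equal 1 and $\sum_m c_m=1$, so $\chi=0$. Let $t>1$. For $m\in J$, write $\beta_m=\|\beta_m\|\hat\beta_m$ with $\hat\beta_m$ a unit vector. Then
$$p_{im}=\sum_{s\ge0}\frac{(\rho\|\beta_m\|)^s}{s!}\mathrm{He}_s(\langle y_i,\hat\beta_m\rangle).$$
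The $s$-th term is a homogeneous polynomial of degree $s$ in $\beta_m$. By Lemma 8, the terms with $s<\ell$ cancel in $p_{ij}-\sum_mc_mp_{im}$.

By Taylor's theorem, the tail starting at $s\in\{\ell,\ell+1\}$ is $O^*((\rho\|\beta_m\|)^s)$. The tails for $m\in J_0$ therefore contribute $O^*(\Delta^{\ell-1}\rho^\ell)=O^*(\lambda^{\ell/2}/\Delta)$. For the index $j$, dropping the terms with $s>\ell$ and replacing $y_i$ by $g_i$ costs $O^*(\lambda^{(\ell+1)/2})$. The denominator of $\pi^J$ is $|J|(1+O^*(\sqrt\lambda))$. Hence, uniformly in $i$,
$$\chi_i=\frac1{|J|}\Big[\frac{(\rho\|\beta_j\|)^\ell}{\ell!}\mathrm{He}_\ell(\langle g_i,\hat\beta_j\rangle)+o(\lambda^{\ell/2})\Big].$$
Apply (6) to the $|J|$ clusters, and use $n\lambda^\ell/(\ell!\,k^2)\le\tau$. ∎

**Claim 2.** $\Lambda_j^{(t)}\le(1+o(1))\,\rho\sqrt{q+\tau r^\ell}$.

**Proof:** Let $u=(w,\rho v+f)$ be a unit vector of $\mathcal U_t$, where $v=H^\top w$. Then $\|w\|\le1$, and so $|w_i|\le\sqrt{\omega_i}$. Interpolation cancels $f$, and $|u_{n+m}|\le\Lambda_m^{(t)}$. Therefore
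$$|u_{n+j}|\le\rho\,\Big|v_j-\sum_mc_mv_m\Big|+O^*(\Delta^{\ell-1}/\sqrt k). \tag{7}$$
Let $w'$ and $w''$ be the light and heavy parts of $w$. We split $v_j-\sum_mc_mv_m$ into four contributions.

- The heavy samples of $C_j$ give at most $\sqrt q\,\|w''\|$, by Lemma 7.
- The medium samples of $C_j$ give $O^*(k^{-1/4})=o(1)$, by Lemma 6(a).
- A sample that is not light has $|w_i|\le\omega_iL^4\sqrt k$. By Lemma 8, such samples in $C_{J_0}$ give $O^*(\Delta^{\ell-1}/\sqrt k)$.
- By Lemma 6(c), the light samples give $\sum_{i\in C_J}w_i'\chi_i+O^*(\Delta^{\ell-1}/\sqrt k)$. By Cauchy–Schwarz, Lemma 6(b) and Claim 1, this sum is at most $(\|w'\|+o(1))\big(\sqrt{\tau r^\ell}+o(1)\big)$ in absolute value.

By (4), $O^*(\Delta^{\ell-1}/\sqrt k)=\rho\cdot O^*(\Delta^{\ell-2}\sqrt{d/k})=o(\rho)$. Since $\|w'\|^2+\|w''\|^2\le1$,
$$\sqrt q\,\|w''\|+\sqrt{\tau r^\ell}\,\|w'\|\le\sqrt{q+\tau r^\ell}.$$
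Substitute into (7) and maximize over $u$. ∎

Lemma 4 now gives $\|\beta_j^{(t)}\|\le L+(1+o(1))\Delta\sqrt{q+\tau r^\ell}$. As $L=o(\Delta)$, this is at most $\Delta\sqrt{r_t}$ for large $d$. This proves (5) and Theorem 2. ∎

## B Auxiliary Lemmas for Induction Argument

### B.1 Gaussian conditioning

**Proof of Lemma 4:** Condition on $h$. Since $Z^\top w+B^\top f=M^\top(w,\rho H^\top w+f)$, step 3 reveals $M^\top u$ for $u\in\mathcal U_t$. Steps 4 and 5 reveal $Mx_t$ and independent noise.

A standard Gaussian vector observed through adaptive linear measurements remains standard Gaussian on their orthogonal complement. So before step 3, $P^\perp_{\mathcal U_{t-1}}MP^\perp_{X_{t-1}}$ is conditionally standard Gaussian on its subspace. After step 3, the same holds for $P^\perp_{\mathcal U_t}MP^\perp_{X_{t-1}}$.

The vectors $(w,0)$ with $w\perp W_t$ are orthogonal to $\mathcal U_t$ and to the last $k$ coordinates. Hence $g_t$ is standard Gaussian given $h$ and everything before step 5. This proves the first assertion.

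Choose an orthonormal basis $u_1,u_2,\dots$ adapted to the spaces $\mathcal U_t$. If $u_a$ enters in round $t$, put $\zeta_a=P^\perp_{X_{t-1}}M^\top u_a$. Adding independent Gaussian components in the span of $X_{t-1}$ turns the $\zeta_a$ into i.i.d. $\mathcal N(0,I_d)$ vectors. There are at most $L^\ell$ of them, and the added components have norm $O^*(1)$ w.o.p. The standard bound on the norm of a Gaussian matrix gives, w.o.p.,
$$\big\|[\zeta_1|\zeta_2|\cdots]\big\|\le\sqrt d+O^*(1). \tag{8}$$
The Frobenius bound follows, because $P_{\mathcal U_t}MP^\perp_{X_t}=\sum_{u_a\in\mathcal U_t}u_a(P^\perp_{X_t}\zeta_a)^\top$.

In the same way, complete $P^\perp_{\mathcal U_s}Mx_s$ to a standard Gaussian vector $\gamma_s\in\mathbb R^{n+k}$ by adding an independent component in $\mathcal U_s$. The $\gamma_s$ are i.i.d., and $\|P_{\mathcal U_s}\gamma_s\|=O^*(1)$ w.o.p. Set $\xi_j=(\gamma_{s,n+j})_{s\le Q}$.

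The inner product $\langle\zeta_a,x_s\rangle$ equals $u_a^\top Mx_s$ if $u_a\in\mathcal U_s$, and it is zero otherwise. So for $s\le t$,
$$Mx_s-\gamma_s=\sum_{u_a\in\mathcal U_t}u_a\langle\zeta_a,x_s\rangle-P_{\mathcal U_s}\gamma_s.$$
Take coordinate $n+j$, and then the Euclidean norm over $s\le t$. By (8), the first term contributes at most $(\sqrt d+O^*(1))\Lambda_j^{(t)}$. The second contributes $O^*(\Lambda_j^{(t)})$. ∎

### B.2 Decoupling

**Proof of Lemma 5:** We rewrite the true process, change one of its parameters, and bound the resulting likelihood ratio.

*The true process.* Consider round $t$ just before step 3. Let $O$ be an orthonormal basis of the complement of $X_{t-1}$, and put $V=H^\top W_t$. The answers in steps 3 and 4 are functions of the past transcript and of the pair $(\Psi,\tilde B)=(W_t^\top ZO,\,BO)$.

The transcript fixes the first $t-1$ rows of $\Psi$, and it fixes $f^\top\tilde B$ for $f\in\mathcal F_{t-1}$, where $\mathcal F_0=\{0\}$. These constraints define an affine space $\mathcal A$ that depends only on the transcript. By the proof of Lemma 4, given $h$ and the transcript, the pair has the law $\mu_V$ on $\mathcal A$ with density proportional to $e^{-E_V/2}$, where
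$$E_V=\|\Psi-\rho V^\top\tilde B\|_F^2+\|\tilde B\|_F^2.$$
So $\mathbb P$ can be generated as follows. Draw $h$. In each round, draw a new hidden pair from $\mu_V$ to answer steps 3 and 4, and draw a new $g_t$ for step 5.

*The modified process.* Define $\mathbb P_J$ in the same way, with $\mu_{\bar V}$ in place of $\mu_V$. The rows of $\bar V$ outside $J$ are those of $V$. For $j\in J$,
$$\bar V_{js}=\sum_{i\in C_j\text{ heavy}}w_{s,i}+\sum_{i\in C_J\text{ not heavy}}\pi^J_{ij}\,w_{s,i}.$$
The matrix $\bar V$ is a function of $\mathcal I_J$ and the transcript. Given $\mathcal I_J$, the labels in $C_J$ are a priori independent and uniform on $J$. They enter the likelihood of the transcript only through the disclosures in step 2 and the Gaussian densities in step 5. Both factor over samples, and the Gaussian factor of sample $i$ is proportional to $p_{i,h_i}$. This proves (a).

Let $\phi$ be a vector determined by $W_t$ and supported on the non-heavy samples. By (a) and Hoeffding's inequality, for $j\in J$,
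$$\Big|\sum_{i\in C_j}\phi_i-\sum_{i\in C_J}\pi^J_{ij}\phi_i\Big|\le\sqrt L\,\|\phi_{C_J}\| \tag{9}$$
except with $\mathbb P_J$-probability $2e^{-2L}$.

*One round of the likelihood ratio.* Call a round *regular* if
$$\|V-\bar V\|_F^2\le\delta^2:=|J|^2L^{13}/\sqrt k\qquad\text{and}\qquad\min_{\mathcal A}E_V\le2dL^\ell.$$
This is decided by $h$ and the transcript before step 3.

Under $\mu_V$, the stacked matrix $\Gamma=(\Psi-\rho V^\top\tilde B;\ \tilde B)$ is a standard Gaussian conditioned on an affine space. Its covariance is a projection, and its mean $\bar\Gamma$ has $\|\bar\Gamma\|_F^2=\min_{\mathcal A}E_V$. We have
$$\Phi:=\tfrac12(E_V-E_{\bar V})=\operatorname{tr}(\Gamma^\top A\Gamma),\qquad A=\tfrac12(I-R^\top R),\qquad R=\begin{pmatrix}I&\rho(V-\bar V)^\top\\0&I\end{pmatrix}.$$
In a regular round $\|A\|_F\le2\rho\delta$, and so
$$\varsigma^2:=\operatorname{Var}\Phi\le2d\|A\|_F^2+4\|A\bar\Gamma\|_F^2=O^*(\Delta^2/\sqrt k)\le L^{-5}.$$
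Diagonalizing the quadratic form gives $\mathbb Ee^{s(\Phi-\mathbb E\Phi)}\le e^{s^2\varsigma^2}$ for $|s|\varsigma\le1/4$. The ratio $d\mu_{\bar V}/d\mu_V$ is $e^{\Phi-\mathbb E\Phi}$ divided by its mean, and that mean lies in $[1,e^{\varsigma^2}]$. The moments of this ratio of orders $\pm L$ are therefore at most $e^{2L^{-3}}$.

*All rounds.* Let $\mathcal L$ be the product of these ratios over the regular rounds before $t$. Successive conditioning gives $\mathbb E\mathcal L^{\pm L}\le2$. Suppose that $\mathcal B$ is determined before step 3 of round $t$, and that all earlier rounds are regular on $\mathcal B$. Then $\mathbb P_J(\mathcal B)=\mathbb E[\mathcal L\mathbf 1_{\mathcal B}]$. Splitting at $\mathcal L=2$ and at $\mathcal L=1/2$ gives
$$\mathbb P_J(\mathcal B)\le2\mathbb P(\mathcal B)+2^{2-L},\qquad\mathbb P(\mathcal B)\le2\mathbb P_J(\mathcal B)+2^{2-L}. \tag{10}$$

It remains to show that, on $\mathcal E_{J,t}$, an irregular round before $t$ has negligible probability under both laws. Let $s<t$ be the first irregular round. One of two events then occurs.

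- The earlier rounds are regular, the load bound defining $\mathcal E_{J,t}$ holds in round $s$, and $\|V-\bar V\|_F>\delta$. This is negligible under $\mathbb P_J$, by (9) applied to the non-heavy parts of $w_1,\dots,w_s$.
- The earlier rounds are regular and $\min_{\mathcal A}E_V>2dL^\ell$. This is negligible under $\mathbb P$ by Lemma 4, because the minimum equals $\|P_{\mathcal U_{s-1}}MP^\perp_{X_{s-1}}\|_F^2$.

Inequality (10), at round $s$, applies to both events. Each is thus negligible under both laws. Summing over $s$ and applying (10) to the rest of $\mathcal B$ proves (b). ∎

### B.3 Distribution of the queries among clusters

**Proof of Lemma 6:** In round $t$, consider the following test vectors $\phi$: the indicator of the medium samples, and the light parts of $(\omega_i)_i$, $(w_{s,i})_i$ and $(w_{s,i}w_{s',i})_i$ for $s,s'\le t$. There are polynomially many choices of $t,J,j,\phi$. By Lemma 5(b), w.o.p. (9) holds for every choice for which $\mathcal E_{J,t}$ occurs.

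On this event we use induction over the calm rounds. The events $\mathcal E_{J,1}$ are trivial. Suppose that round $t$ is calm and that all $\mathcal E_{J,t}$ occur. Write $\phi(C)=\sum_{i\in C}\phi_i$. For $J=\{j,j'\}$, calmness gives $|\pi^J_{ij}-\pi^J_{ij'}|\le2L^{-5}$. So (9) yields
$$|\phi(C_j)-\phi(C_{j'})|\le2L^{-5}\|\phi_{C_J}\|_1+2\sqrt{L\|\phi\|_\infty\|\phi_{C_J}\|_1}. \tag{11}$$
If $\phi\ge0$, the right side is at most $\frac13(\phi(C_j)+\phi(C_{j'}))+4L\|\phi\|_\infty$. Rearranging and averaging over $j'$ gives
$$\phi(C_j)\le2\|\phi\|_1/k+6L\|\phi\|_\infty.$$
There are at most $kL^9$ medium samples, so this proves (a). It also bounds the light load of each cluster by $3L/k$. The non-heavy load of a cluster is therefore at most $3L^{11}/\sqrt k+3L/k\le L^{12}/\sqrt k$. So all $\mathcal E_{J,t+1}$ occur, and the induction continues.

For (b), let $S_j$ be the $t\times t$ matrix with entries $\sum_{i\in C_j\text{ light}}w_{s,i}w_{s',i}$. Since $|w_{s,i}w_{s',i}|\le\omega_i$, we can apply (11) with $\|\phi\|_\infty\le1/(kL^8)$ and $\|\phi_{C_J}\|_1\le6L/k$. Each entry of $S_j-S_{j'}$ is then at most $6/(kL^3)$ in absolute value. Hence $\|S_j-\frac1k\sum_{j'}S_{j'}\|\le6/(kL^2)$, which gives (b).

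For (c), apply (9) to the light part of each $w_s$, for which $\|\phi_{C_J}\|^2\le3L|J|/k$. Then take linear combinations. ∎

**Proof of Lemma 7:** At most $\sqrt k/L$ samples ever become heavy. Number their disclosures in order. Fix $a$, $t$ and $j$. Let $\mathcal B$ be an event on which round $t$ is calm and contains the $a$-th disclosure, and which is determined by the transcript just before that disclosure. Let $i$ be the sample about to be disclosed.

Take $j'\ne j$ and $J=\{j,j'\}$. By the previous proof, $\mathbb P(\mathcal B\setminus\mathcal E_{J,t})$ is negligible. Up to negligible additive terms, Lemma 5 and calmness give
$$\mathbb P(\mathcal B,h_i=j)\le2\mathbb P_J(\mathcal B,\mathcal E_{J,t},h_i=j)\le4\mathbb P_J(\mathcal B,\mathcal E_{J,t},h_i=j')\le8\mathbb P(\mathcal B,h_i=j').$$
Averaging over $j'\in[k]$ gives $\mathbb P(\mathcal B,h_i=j)\le8\mathbb P(\mathcal B)/k+d^{-\omega(1)}$.

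Sum over $t$ and iterate. The probability that $q+1$ specified disclosures all occur in calm rounds and all show the label $j$ is at most $(8/k)^{q+1}+d^{-\omega(1)}$. There are at most $k(\sqrt k/L)^{q+1}$ choices of the label and the disclosures. ∎

### B.4 Interpolation

**Proof of Lemma 8:** Let $\psi$ be the vector of orthonormal Hermite polynomials of degree less than $\ell$ in $Q$ variables. It has at most $L^\ell$ entries, and their fourth moments are bounded in terms of $\ell$. So for each block $J_0$,
$$\mathbb E\Big\|\frac1K\sum_{m\in J_0}\psi(\xi_m)\psi(\xi_m)^\top-I\Big\|_F^2=O(L^{2\ell}/K)=o(1).$$
The blocks are independent. Hence, w.o.p., this empirical Gram matrix is at least $I/2$ for three quarters of them. The bound persists when $\psi$ is restricted to polynomials in the first $t-1$ variables, which we now do.

Next, $\sum_m(\Lambda_m^{(t)})^2\le L^\ell$ and $\sum_i\omega_i\le L$. By Markov's inequality, at least half of the blocks have
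$$\sum_{m\in J_0}\Big((\Lambda_m^{(t)})^2+\sum_{i\in C_m}\omega_i\Big)=O^*(1/k).$$
Choose a block that has both properties and does not contain $j$.

Since $\Lambda_m^{(t-1)}\le\Lambda_m^{(t)}$, Lemma 4 gives $\|\beta_m^{(t-1)}-\xi_m^{(t-1)}\|=O^*(\sqrt{d/k})$ on this block. As $\|\xi_m\|\le L$ w.o.p., we get $\|\beta_m^{(t-1)}\|=O^*(1)$. Replacing $\xi_m^{(t-1)}$ by $\beta_m^{(t-1)}$ changes the Gram matrix by $O^*(\sqrt{d/k})$, so the new Gram matrix $\Sigma$ is at least $I/4$. Set
$$c_m=\frac1K\,\psi(\beta_m^{(t-1)})^\top\Sigma^{-1}\psi(\beta_j^{(t-1)}).$$
Then $\sum_mc_m\psi(\beta_m^{(t-1)})=\psi(\beta_j^{(t-1)})$, which is the interpolation identity. The bound on the coefficients follows from $\|\psi(\beta)\|=O^*((1+\|\beta\|)^{\ell-1})$. ∎

## C Analysis of the Algorithm

By symmetry, assume $h_1=1$. A unit vector $x$ has *strength* $s$ if $\langle b_1,x\rangle=\sqrt s\,\Delta$. It is *clean* if $|\langle b_j,x\rangle|\le\log^2d$ for all $j\ne1$. We write $\approx$ for equality up to a factor $1+\tilde O(d^{-\kappa})$, which also absorbs the rounding of batch sizes.

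**Lemma 9 (One update).** Let $I\subset\{2,\dots,n\}$ and $D\subset[d]$ be fixed sets of relative size at least $1/\log^2d$. The following hold w.o.p.

(a) Let $(x,B)$ be independent of the labels and noise of the samples in $I$. Suppose that $x$ is clean and has strength $s\ge1/4$ with $s\lambda\le2\log^2d$. Then $w=\mathrm{He}_\ell(Zx)_I$ and $v=H^\top w$ satisfy $\|w\|^2\approx\ell!\,|I|$, $\ v_1\approx|I|(s\lambda)^{\ell/2}/k$, and
$$\max_{j\ne1}|v_j|=\tilde O(\Delta^{-\ell}+k^{-1/2})\,\|w\|. \tag{12}$$

(b) Let $(w,h)$ be independent of the columns $D$ of $M$. Suppose that $v=H^\top w$ satisfies (12) and that $\nu:=v_1/\|w\|\ge1/2$. Then $\tilde x=(Z^\top w)_D$ has $\|\tilde x\|^2\approx|D|\,\|w\|^2(1+\rho^2\nu^2)$. Its normalization $x'$ has $|\langle b_j,x'\rangle|\le2\log d$ for $j\ne1$, and it has strength
$$s'\approx\frac{|D|}d\cdot\frac{\nu^2}{1+\rho^2\nu^2}.$$

**Proof:** (a) Given $(x,B)$, the entries $(Zx)_i$, $i\in I$, are i.i.d. Each is $\rho\langle b_{h_i},x\rangle$ plus a standard Gaussian $g$. We have $\mathbb E\,\mathrm{He}_\ell(\theta+g)=\theta^\ell$ and $\mathbb Ew_i^2=\ell!+\tilde O(\rho^2+1/k)$. Truncate at $|g|\le\log d$ and apply Bernstein's inequality. This gives $\|w\|^2\approx\ell!\,|I|$ and
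$$v_j=\frac{|I|}k\big(\rho\langle b_j,x\rangle\big)^\ell+\tilde O\big(\sqrt{|I|/k}\big).$$
The claims follow because $\sqrt n\,\rho^\ell/k=\Theta(\Delta^{-\ell})$.

(b) Given $(w,h)$, the pairs $(b_{j,a},\tilde x_a)$, $a\in D$, are i.i.d. centered Gaussians. Their variances are $1$ and $\varsigma^2=\|w\|^2+\rho^2\|v\|^2$, and their covariance is $\rho v_j$. So w.o.p.
$$\|\tilde x\|^2\approx|D|\varsigma^2,\qquad\big|\langle b_j,\tilde x\rangle-|D|\rho v_j\big|\le\varsigma\sqrt{|D|}\,\log d.$$
By (3), $\rho^2k\Delta^{-2\ell}\le d^{-\kappa}$. Together with (12), this gives $\varsigma^2\approx\|w\|^2(1+\rho^2\nu^2)$. For $j\ne1$, (12) also gives $\Delta|v_j|/\|w\|=o(1)$, since $\ell\ge2$. Dividing by $\|\tilde x\|$ and using $\Delta\ge d^\kappa$ finishes the proof. ∎

**Proof of Theorem 3:**

*Phase 1.* The vector $x_t(S,S')$ is supported on the coordinates in $S'$. It depends only on the entries of $Z$ that lie in those columns and in row 1 or the rows of $S$. Every use of Lemma 9 below therefore meets its independence requirement.

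We show by induction that $x_t(S,S')$ is clean and has strength $\approx s_t$. For $t=0$, apply Lemma 9(b) with $w=e_1$. For $t\ge1$, Lemma 9(a) shows that each $w^D$ satisfies (12), and that
$$\|w^D\|^2\approx1+\varphi_t\tau s_{t-1}^\ell\approx(H^\top w^D)_1.$$
By Lemma 9(b), the pieces $(Z^\top w^D)_D$ have nearly equal norms. After normalization, each has strength $\approx\frac{1-\gamma}N(1+\varphi_t\tau s_{t-1}^\ell)$. Their supports are disjoint, so their normalized sum has strength $\approx s_t$. Its inner products with the other $b_j$ are $O(\sqrt N\log d)$, so it is clean.

This phase uses a constant number of products, and $s_T\ge s_*$.

*Phase 2.* For a constant $C$ depending only on $\gamma$ and $\tau$, we have $\log s_{T+u}\ge\ell\log s_{T+u-1}-Cu$. Choosing $\log s_*\ge1+C\sum_{u\ge1}u2^{-u}$ gives $\log s_{T+u}\ge\ell^u$. Since $\lambda\ge1/d$, the phase stops within $\log_\ell\log d+O(1)$ updates. Each update costs one round, and all the sets used have relative size $\Omega(1/\log d)$.

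Lemma 9 keeps the iterates clean. In every update but the last, $\rho^2\nu^2=\tilde O(\rho^2/\lambda)=\tilde O(\Delta^{-2})$. The true strength thus follows the recursion for $s_{T+u}$, with a uniform relative error $\tilde O(d^{-\kappa})$ per update. These errors are amplified by a total factor $O(\ell^u)=O(\log d)$, so the strength remains $\approx s_{T+u}$.

After the last update, Lemma 9(b) gives a strength of at least
$$\tfrac13\min\big\{s_{T+u},\ |D|/(d\rho^2)\big\}\ge\frac{\log^2d}{3\lambda}.$$
Hence $\rho\langle b_1,x\rangle\ge\frac12\log d$, while $\rho\langle b_j,x\rangle=o(1)$ for $j\ne1$.

*Output.* At least $\gamma n/3$ samples are unused. W.o.p., all of them have $|(Gx)_i|\le\frac18\log d$. The threshold then selects exactly the unused members of $C_1$. Their number $m$ is $\Omega(n/k)=\Omega(k)$ w.o.p. The sum of these rows of $Z$ is $m\rho b_1$ plus a $\mathcal N(0,mI)$ vector. The ratio of noise to signal is $O(1/(\rho\sqrt m))=O(\sqrt{d/k})=o(1)$. Since $\|a_1\|=1+o(1)$ w.o.p., the theorem follows. ∎

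## References

- A. Anandkumar, R. Ge and M. Janzamin (2014). Analyzing tensor power method dynamics in overcomplete regime. arXiv:1411.1488.
- M. Bayati and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*.
- E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth (2020). The gradient complexity of linear regression. *COLT*.
- A. Carpentier and N. Verzelen (2026a). Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.
- A. Carpentier and N. Verzelen (2026b). The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163.
- M. Celentano, A. Montanari and Y. Wu (2020). The estimation error of general first order methods. *COLT*.
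- A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
- B. Even, C. Giraud and N. Verzelen (2024). Computation-information gap in high-dimensional clustering. *COLT*.
- T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore and L. Zdeborová (2016). Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. *Allerton*.
- A. Liu and J. Li (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.
- T. Ma, J. Shi and D. Steurer (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.
- A. Montanari and E. Richard (2014). A statistical model for tensor PCA. arXiv:1411.1076.
- A. Montanari and Y. Wu (2022). Statistically optimal first order algorithms: a proof via orthogonalization. Preprint.
- M. Simchowitz, A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.
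- A. S. Wein (2023). Average-case complexity of tensor decomposition for low-degree polynomials. *STOC*; arXiv:2211.05274.
- Y. Wu and K. Zhou (2023). Lower bounds for the convergence of tensor power iteration on random overcomplete models. *COLT*; arXiv:2211.03827.
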